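# On the skewness of principal component residuals in high dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

Jung, Lee & Ahn (2018) showed that the squared residual lengths of high-dimensional data are right-skewed while a pervasive principal component remains, and become left-skewed when the last one is removed. They deduced that sequential skewness tests consistently estimate the number of components. We give a short, self-contained proof of both results. The residual lengths are the diagonal entries of a Lipschitz function of the Gram matrix, so one variance bound and one matrix identity settle the null and alternative cases together. No limit theory for sample directions or scores is needed. The same proof gives consistency when the dimension $d$ and the sample size $n$ diverge jointly with $d/n^4\to\infty$.

*Some key words:* Gram matrix; High dimension, low sample size; Leverage; Matrix function; Skewness test.

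## 1. Introduction

Dimension reduction by principal components requires a decision on where the signal ends and the noise begins. Suppose that the rows of the $n\times d$ matrix $\mathcal X=[X_1,\ldots,X_n]^{\mathrm T}$ are a random sample from a centred distribution with covariance matrix $\Sigma_d=\sum_{i=1}^d\lambda_iu_iu_i^{\mathrm T}$. We consider the situation in which $d\gg n$, the first $m$ eigenvalues are proportional to $d$, and the others are much smaller. The aim is to estimate $m$.

Many estimators of $m$ are based on information criteria or on the sample eigenvalues (Bai & Ng, 2002; Kritchman & Nadler, 2008). Jung et al. (2018) instead remove $k$ sample components and test the squared residual lengths for skewness. Their main result has two parts. Their Theorem 2 identifies the limits of the residual lengths as $d\to\infty$ and then $n\to\infty$, and their Theorem 3 states that the resulting estimator is consistent.

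Their analysis splits each residual length into its value for known directions and a sum of differences between squared true and sample scores. The accompanying theory comprises a central limit theorem for the Gram matrix, convergence rates for its eigenvectors and for the sample variances and directions, and an expansion of the sample scores. These are Theorem 1, Lemma S1.1, Theorem S2.1 and Theorem 4 in the preprint version. We have not seen their supplement, and rely on the preprint of Jung (2022) for the statements of the two supplementary results. We know of no other proof of the main result.

In this article, we work with the Gram matrix of the residuals as a whole and never separate it into components. This removes the need for all four auxiliary results. It also gives an approximation that holds for all $n$ observations at once, so that consistency follows from the ordinary law of large numbers.

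The ingredients are known. The use of the Gram matrix in large factor models goes back to Connor & Korajczyk (1986), and its limit in the present model is due to Jung et al. (2012). Hellton & Thoresen (2017), Jung (2022) and Bernstein et al. (2026) pass from this limit to an $m\times m$ matrix, one eigenvector at a time. Rank truncation is known to be stable across a spectral gap (Vu et al., 2021), and replacing a spectral cut-off by a continuous function is a standard device. The matrix inequality we use is that of Kittaneh (1985), whose short finite-dimensional proof we include. Our contribution is to combine these into a direct proof.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses the scope of the consistency theorem. The proofs of the theorems are given in full in the Appendix.

## 2. Sequential skewness tests

Let $\hat u_1,\hat u_2,\ldots$ be orthonormal eigenvectors of $n^{-1}\mathcal X^{\mathrm T}\mathcal X$, in decreasing order of eigenvalue. The scaled squared residual lengths are

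$$
R_j(k)=\frac1d\Big\|X_j-\sum_{i=1}^k\hat u_i\hat u_i^{\mathrm T}X_j\Big\|_2^2\qquad(j=1,\ldots,n).
$$

Write $b_k$ for the sample skewness of $R_1(k),\ldots,R_n(k)$, that is, their third central sample moment divided by the $3/2$ power of the second. Set $b_k=0$ if they are all equal. The test of D'Agostino (1970) against right-skewness and the estimator of Jung et al. (2018) are given by

$$
p_k=1-\Phi\{\gamma_n\sinh^{-1}(b_k/\eta_n)\},\qquad \hat m(\alpha)=\min\{k:p_k>\alpha\}. \tag{1}
$$

Here $\Phi$ is the standard normal distribution function, and $k$ ranges over $0,\ldots,M$ for some $M$ with $m\le M<n$.

For $n\ge8$, D'Agostino's constants are defined through the variance and kurtosis of the skewness of a normal sample,

$$
v_n=\frac{6(n-2)}{(n+1)(n+3)},\qquad \beta_n=3+\frac{36(n-7)(n^2+2n-5)}{(n-2)(n+5)(n+7)(n+9)}.
$$

With $\omega_n=\{2(\beta_n-1)\}^{1/2}-1$, they are $\gamma_n=(2/\log\omega_n)^{1/2}$ and $\eta_n=\{2v_n/(\omega_n-1)\}^{1/2}$. Since $v_n\sim6/n$ and $\omega_n-1\sim18/n$, we have

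$$
\gamma_n\sim n^{1/2}/3,\qquad \eta_n\to(2/3)^{1/2}. \tag{2}
$$

Nothing else about these constants will be used.

## 3. Asymptotic behaviour of the residual lengths

### 3.1. Models

Write $X_j=\sum_{i=1}^d\lambda_i^{1/2}z_{ij}u_i$, where the $z_{ij}$ are the standardized scores, and put $\tau_d^2=d^{-1}\sum_{i=m+1}^d\lambda_i$. For fixed $m$, the model of Jung et al. (2018) is as follows.

*Condition 1.* There are constants $\sigma_1^2>\cdots>\sigma_m^2>0$ such that $\lambda_i=\sigma_i^2d$ for $i\le m$.

*Condition 2.* As $d\to\infty$, $\tau_d^2\to\tau^2\in(0,\infty)$ and $d^{-1}\sum_{i>m}\lambda_i^2$ has a finite positive limit. For some $\delta\in(0,1]$, $\sum_{i>m}\lambda_i^{2+\delta}=o(d^{1+\delta/2})$.

*Condition 3.* The sequences $(z_{1j},z_{2j},\ldots)$ $(j=1,2,\ldots)$ are independent and identically distributed. Their entries are independent with mean zero and variance one, and satisfy $\sup_iE(z_{ij}^6)<\infty$ and $\inf_i\operatorname{var}(z_{ij}^2)>0$.

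*Condition 4.* For $i\le m$, $\kappa_i=E\{(z_{ij}^2-1)^3\}>0$.

Condition 3 makes two points of the original formulation explicit. First, the observations share one distribution. The original Theorem 2 presupposes this in asserting identically distributed limits, and Section 4 shows that consistency can fail without it. Second, the lower bound on the second moment of $z_{ij}^2$ is read as a bound on the variance, because the raw moment is always at least one. We use this bound only when $m=0$.

We say that $Y_{n,d}\to Y$ *progressively in probability* if, for every $\epsilon>0$,

$$
\lim_{n\to\infty}\limsup_{d\to\infty}\operatorname{pr}(|Y_{n,d}-Y|>\epsilon)=0 .
$$

### 3.2. A uniform approximation

Let $w_j=(\sigma_1z_{1j},\ldots,\sigma_mz_{mj})^{\mathrm T}$ be the scaled pervasive scores of $X_j$. Put $W=[w_1,\ldots,w_n]$ and $D=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_m^2)$, and let $J_k$ be the $m\times m$ diagonal matrix with $k$ zeros followed by $m-k$ ones.

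Removing $k$ sample components replaces the $k$ largest eigenvalues of $\mathcal X\mathcal X^{\mathrm T}$ by zero. For $k\le m$ these eigenvalues are separated from the others, so the operation is Lipschitz. We may therefore apply it to the approximation $W^{\mathrm T}W+\tau_d^2I_n$ of $d^{-1}\mathcal X\mathcal X^{\mathrm T}$, for which it can be evaluated exactly. This leads to the following result.

**Theorem 1.** *Assume Conditions 1–3, with $m\ge1$ and $0\le k\le m$. Let $n\to\infty$ and $d/n^4\to\infty$. There are random $m\times m$ matrices $Q_n$ such that*

$$
\max_{1\le j\le n}\big|R_j(k)-\tau_d^2-w_j^{\mathrm T}Q_nw_j\big|=o_p(n^{-1}). \tag{3}
$$

*In probability, $Q_n\to J_k$ if $k<m$, and $nQ_n\to-\tau^2D^{-1}$ if $k=m$.*

For $k=m$, the proof shows that $R_j(m)=\tau_d^2(1-h_j)+o_p(n^{-1})$, where $h_j=w_j^{\mathrm T}(WW^{\mathrm T})^{-1}w_j$ is the leverage of the $j$th observation in a regression on the true factors. The leading term is the familiar variance of a least squares residual. The residual lengths are thus left-skewed because the leverages are right-skewed.

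### 3.3. Limiting distributions and consistency

The next two theorems are the main result of Jung et al. (2018), and carry the same numbers as in that paper. Left- and right-skewness refer to the sign of the third central moment.

**Theorem 2.** *Assume Conditions 1–4, and fix $j$.*

*(i) If $m=0$, then $R_1(0),R_2(0),\ldots$ are independent and do not depend on $n$. As $d\to\infty$, $\{R_j(0)-\tau_d^2\}/[\operatorname{var}\{R_j(0)\}]^{1/2}\to N(0,1)$ in distribution.*

*(ii) If $m\ge1$, then, progressively in probability,*

$$
n\{R_j(m)-\tau^2\}\to A_j(m)=-\tau^2\sum_{i=1}^mz_{ij}^2 .
$$

*The limits $A_1(m),A_2(m),\ldots$ are independent and have a common left-skewed distribution.*

*(iii) If $0\le k<m$, then, progressively in probability,*

$$
R_j(k)\to B_j(k,m)=\tau^2+\sum_{i=k+1}^m\sigma_i^2z_{ij}^2 .
$$

*The limits $B_1(k,m),B_2(k,m),\ldots$ are independent and have a common right-skewed distribution.*

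Theorem 2 concerns one observation at a time, whereas $b_k$ involves all of them. The uniformity in (3) shows that $b_k$ converges to the skewness coefficient of the corresponding limit, which gives consistency.

**Theorem 3.** *Assume Conditions 1–4 with $m\ge1$. For every $\alpha\in(0,1)$,*

$$
\lim_{n\to\infty}\liminf_{d\to\infty}\operatorname{pr}\{\hat m(\alpha)=m\}=1. \tag{4}
$$

*Moreover, $\operatorname{pr}\{\hat m(\alpha)=m\}\to1$ whenever $n\to\infty$ and $d/n^4\to\infty$.*

Statement (4) implies the same statement for the upper limit in $d$. It therefore gives the iterated limit of Jung et al. (2018) without presupposing that the inner limit exists. The last assertion goes beyond their theorem, although we do not claim that the exponent 4 is the best possible.

## 4. Scope of the consistency theorem

We close by showing that neither $m\ge1$ nor the common distribution of the observations can be omitted from Theorem 3. Nothing in this section is needed for the proofs of Theorems 1–3.

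The original statement of Theorem 3 does not expressly exclude $m=0$. In that case, however, the first test has asymptotic size $\alpha$.

**Proposition 1.** *Under Conditions 2 and 3 with $m=0$,*

$$
\lim_{n\to\infty}\lim_{d\to\infty}\operatorname{pr}\{\hat m(\alpha)=0\}=1-\alpha .
$$

For the second point, take $m=1$ and let all scores be independent, with standard normal noise scores. Let $z_{1j}$ be standard normal with probability $2^{-j-1}$. Otherwise let it equal $\pm U_j^{1/2}$, with a fair random sign and $U_j$ uniform on $(0,2)$. The moment bounds of Condition 3 hold uniformly in $j$, and $z_{1j}^2$ has third central moment $8\times2^{-j-1}>0$.

With probability at least $1/2$, no $z_{1j}$ is drawn from the normal distribution. Given this event, the sample skewness of $z_{11}^2,\ldots,z_{1n}^2$ is negative with probability $1/2$, by symmetry. Since $R_j(0)\to\tau^2+\sigma_1^2z_{1j}^2$ in probability as $d\to\infty$, it follows that $\liminf_{d\to\infty}\operatorname{pr}\{\hat m(1/2)=0\}\ge1/4$ for every $n\ge8$. The estimator is therefore inconsistent.

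## Appendix: technical details

### A.1. Two matrix inequalities

For a real symmetric matrix $A$, let $f(A)$ be the matrix obtained by applying $f$ to its eigenvalues, and let $\|A\|_F$ be the Frobenius norm. We use Weyl's inequality in the following form: the $i$th largest eigenvalues of symmetric matrices $A$ and $B$ differ by at most $\|A-B\|_F$ (Bhatia, 1997, Corollary III.2.6).

**Lemma A1** (Kittaneh, 1985). *If $f:\mathbb R\to\mathbb R$ has Lipschitz constant $L$, then $\|f(A)-f(B)\|_F\le L\|A-B\|_F$ for all real symmetric $A$ and $B$ of the same size.*

*Proof.* Take orthonormal bases with $Ax_i=\mu_ix_i$ and $By_j=\nu_jy_j$. Then

$$
x_i^{\mathrm T}\{f(A)-f(B)\}y_j=\{f(\mu_i)-f(\nu_j)\}\,x_i^{\mathrm T}y_j,\qquad x_i^{\mathrm T}(A-B)y_j=(\mu_i-\nu_j)\,x_i^{\mathrm T}y_j .
$$

Squaring and summing over $i$ and $j$ gives the result. $\square$

### A.2. Proof of Theorem 1

Put

$$
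t=\tau_d^2/n,\qquad G=(nd)^{-1}\mathcal X\mathcal X^{\mathrm T},\qquad H=n^{-1}W^{\mathrm T}W+tI_n,\qquad C=n^{-1}WW^{\mathrm T}.
$$

By Chebyshev's inequality, $C\to D$ in probability. The $(j,\ell)$th entry of $G-H$ is

$$
(nd)^{-1}\sum_{i>m}\lambda_i\big(z_{ij}z_{i\ell}-1_{\{j=\ell\}}\big).
$$

The summands are independent with mean zero, so by Conditions 2 and 3 this entry has second moment $O(n^{-2}d^{-1})$, uniformly in $j$ and $\ell$. Summing over the $n^2$ entries gives

$$
\|G-H\|_F=O_p(d^{-1/2})=o_p(n^{-2}). \tag{A1}
$$

Set $\sigma_0^2=\infty$ and $\sigma_{m+1}^2=0$, and fix numbers $a$ and $a'$ with $\sigma_{k+1}^2<a<a'<\sigma_k^2$. Let $f(x)=x$ for $x\le a$ and $f(x)=0$ for $x\ge a'$, and interpolate linearly in between. The Lipschitz constant $L$ of $f$ does not depend on $n$ or $d$.

The eigenvalues of $H$ are those of $C+tI_m$ together with $n-m$ copies of $t$, and $t\to0$. By (A1) and Weyl's inequality, the $i$th largest eigenvalue of $G$ converges in probability to $\sigma_i^2$ $(i=1,\ldots,m+1)$. Hence, with probability tending to one, the $k$ largest eigenvalues of $G$ exceed $a'$, the others are below $a$, $C$ is invertible and $t<a$. We work on this event, and set $Q_n=0$ outside it.

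The residual matrix $\mathcal X(I_d-\sum_{i\le k}\hat u_i\hat u_i^{\mathrm T})$ is $\mathcal X$ with its $k$ largest singular values replaced by zero. The Gram matrix of its rows is therefore $nd\,f(G)$, and so

$$
R_j(k)=n\,f(G)_{jj}. \tag{A2}
$$

For $H$ we have the identity

$$
f(H)=tI_n+n^{-1}W^{\mathrm T}Q_nW,\qquad Q_n=\{f(C+tI_m)-tI_m\}C^{-1}. \tag{A3}
$$

It suffices to check this on the null space of $W$ and on the columns of $W^{\mathrm T}$, which together span $\mathbb R^n$. On the null space, both sides are multiplication by $f(t)=t$. Next, $HW^{\mathrm T}=W^{\mathrm T}(C+tI_m)$ implies $f(H)W^{\mathrm T}=W^{\mathrm T}f(C+tI_m)$, because $f$ agrees with a polynomial on the two spectra. The right-hand side of the identity, multiplied by $W^{\mathrm T}$, is $tW^{\mathrm T}+W^{\mathrm T}Q_nC$, which is the same matrix.

By (A2), (A3), Lemma A1 and (A1),

$$
\max_j\big|R_j(k)-\tau_d^2-w_j^{\mathrm T}Q_nw_j\big|\le n\|f(G)-f(H)\|_F\le nL\|G-H\|_F=o_p(n^{-1}).
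$$

Lemma A1 also gives $Q_n\to f(D)D^{-1}=J_k$ in probability. If $k=m$, then with probability tending to one all eigenvalues of $C+tI_m$ exceed $a'$. In that case $f(C+tI_m)=0$ and $nQ_n=-\tau_d^2C^{-1}$, which converges in probability to $-\tau^2D^{-1}$. $\square$

### A.3. Proofs of Theorems 2 and 3

Given any probabilities $q_{n,d}$, we can choose $d_n\ge n^5$ such that $|\tau_{d_n}^2-\tau^2|\le n^{-2}$ and $q_{n,d_n}\ge\limsup_dq_{n,d}-n^{-1}$. If $q_{n,d_n}\to0$, then $\lim_n\limsup_dq_{n,d}=0$. It is therefore enough to prove the progressive statements along sequences satisfying

$$
n\to\infty,\qquad d/n^4\to\infty,\qquad n(\tau_d^2-\tau^2)\to0. \tag{A4}
$$

*Proof of Theorem 2.* Under (A4), the convergence in (ii) and (iii) is immediate from Theorem 1, since

$$
A_j(m)=-\tau^2w_j^{\mathrm T}D^{-1}w_j,\qquad B_j(k,m)=\tau^2+w_j^{\mathrm T}J_kw_j .
$$

These are fixed functions of the independent and identically distributed vectors $w_j$. Third central moments add over independent summands, so those of $A_j(m)$ and $B_j(k,m)$ are, respectively,

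$$
-\tau^6\sum_{i=1}^m\kappa_i<0,\qquad \sum_{i=k+1}^m\sigma_i^6\kappa_i>0. \tag{A5}
$$

In (i), $R_j(0)=d^{-1}\sum_i\lambda_iz_{ij}^2$ depends only on $X_j$ and has mean $\tau_d^2$. Conditions 2 and 3 give

$$
\frac{\sum_i\lambda_i^{2+\delta}E|z_{ij}^2-1|^{2+\delta}}{\{\sum_i\lambda_i^2\operatorname{var}(z_{ij}^2)\}^{1+\delta/2}}\to0,
$$

so Lyapunov's central limit theorem applies. $\square$

*Proof of Theorem 3.* By the reduction above, it suffices to prove the last assertion. Let $n\to\infty$ and $d/n^4\to\infty$, fix $k\le m$, and put

$$
(y_j,\xi_j)=\begin{cases}\big(R_j(k)-\tau_d^2,\ B_j(k,m)-\tau^2\big),&k<m,\\[2pt] \big(n\{R_j(m)-\tau_d^2\},\ A_j(m)\big),&k=m.\end{cases}
$$

Sample skewness is unchanged by increasing affine maps, so $b_k$ is the sample skewness of $y_1,\ldots,y_n$.

Let $g_j=1+\|w_j\|_2^2$. Then $E(g_j^3)<\infty$, and $|\xi_j|\le cg_j$ with $c=\max(1,\tau^2/\sigma_m^2)$. By Theorem 1, there is $\epsilon_n=o_p(1)$ such that $|y_j-\xi_j|\le\epsilon_ng_j$ for all $j\le n$. The binomial theorem gives

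$$
\Big|\frac1n\sum_{j=1}^n(y_j^r-\xi_j^r)\Big|\le\{(c+\epsilon_n)^r-c^r\}\,\frac1n\sum_{j=1}^ng_j^r=o_p(1)\qquad(r=1,2,3).
$$

By the law of large numbers, the first three sample moments of the $y_j$ converge in probability to the moments of $\xi_1$. By (A5), $\xi_1$ is not constant, so $b_k$ converges in probability to its skewness coefficient. This coefficient is positive for $k<m$ and negative for $k=m$. It follows from (1) and (2) that, in probability, $p_k\to0$ for $k=0,\ldots,m-1$ and $p_m\to1$. Hence $\operatorname{pr}\{\hat m(\alpha)=m\}\to1$. $\square$

### A.4. Proof of Proposition 1

Fix $n\ge8$, and let $b^*$ be the sample skewness of $n$ independent standard normal variables. Sample skewness is a nonconstant real-analytic function on the connected open set of nonconstant vectors in $\mathbb R^n$. It is therefore almost everywhere continuous, and $b^*$ has no atoms. By Theorem 2(i), affine invariance and the continuous mapping theorem,

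$$
\lim_{d\to\infty}\operatorname{pr}\{\hat m(\alpha)=0\}=\operatorname{pr}\{\gamma_n\sinh^{-1}(b^*/\eta_n)<\Phi^{-1}(1-\alpha)\}.
$$

It is classical that $(n/6)^{1/2}b^*\to N(0,1)$ in distribution (Cramér, 1946, Chs. 28–29). By (2), $\gamma_n/\eta_n\sim(n/6)^{1/2}$ and $b^*/\eta_n\to0$ in probability. Thus $\gamma_n\sinh^{-1}(b^*/\eta_n)\to N(0,1)$ in distribution, and the probability above tends to $1-\alpha$. $\square$
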